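\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for Decentralized Q-Learning in Stochastic Teams and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arslan and Y\"uksel showed that decentralized Q-learning leads to equilibrium in weakly acyclic stochastic games. Depending on the lengths of the exploration phases, this holds with high probability, in probability, or almost surely. Their proof builds on the convergence theorem for standard Q-learning and follows the policies over blocks of exploration phases. In this paper, we prove all three statements under the same hypotheses without either ingredient. A change of variable reduces the learning within a phase to a deterministic inequality that covers all initial Q-factors at once. An exponential of the distance to equilibrium reduces the policy updates to a scalar inequality between consecutive phases, from which each statement follows in a few lines. The argument also covers the better reply version of the algorithm.
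\end{abstract}

\section{Introduction}

This paper gives a short and self-contained proof of the main theorem of Arslan and Y\"uksel \cite{AY} on learning in stochastic games. In their algorithm, each decision maker (DM) holds a baseline policy fixed during an exploration phase and runs Q-learning \cite{WD} on its own observations. It then revises its policy as in Young's best reply process with inertia \cite{Young}. A convergence proof has two tasks. It must show that a long phase reveals the best replies, whatever Q-factors the phase starts from. It must also show that the policies settle at an equilibrium although some phases fail.

For the first task, \cite{AY} invokes the convergence theorem of Tsitsiklis \cite{Tsi} and adds a second argument, comparing pairs of trajectories, to obtain uniformity in the initial condition. More accessible proofs of the single-DM theorem are available: \cite{RA} uses the action-replay process of \cite{WD}, and \cite{Bel} uses martingale convergence. We prove convergence and uniformity together, by one argument about as long as the uniformity step of \cite{AY} alone.

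For the second task, \cite{AY} groups the phases into blocks long enough to traverse a best reply path. It bounds the probabilities of entering and leaving the equilibrium set over a block, studies the resulting recursion by cases, and fills in the phases inside each block. Almost sure convergence requires a further weighted summation. The comparison of entry and exit probabilities is the usual scheme in this literature; see the account in \cite[\S3.3]{YAY2}. Related analyses pass through an idealized policy process, as in the finite-sample study \cite{Gao} and the work on variants of the algorithm in \cite{YAY1,Alt,Mar}. We use neither blocks nor an auxiliary process. Instead, we exhibit an explicit function of the joint policy whose mean $v_k$ in the $k$-th phase satisfies
\begin{equation}
v_{k+1}\leq(1-\kappa)v_k+e(T_k) \label{eq:main}
\end{equation}
where $\kappa>0$ and $e(T_k)$ bounds the probability that the phase fails. To our knowledge, the theorem has not been proved in this way before.

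The individual devices are not new. Evaluating the noise of Q-learning at the fixed point is an idea found in \cite{SL,Wai}. Absorbing the tail of a noise series into the iterate is a familiar step in stochastic approximation \cite{KY}, and our limit superior argument condenses the shrinking bounds of \cite{Tsi}. Weak acyclicity is described by a potential that improves along some reply in \cite{MAS}, and exponential test functions are standard in drift analysis \cite{Haj}. The algorithms and the theorems are those of \cite{AY}, as is the use of a minimum separation to recover exact best replies.

Beyond the dynamic programming description of best replies, we use three textbook facts: a finite irreducible Markov chain visits every state infinitely often, an $L^2$-bounded martingale converges almost surely, and the first Borel--Cantelli lemma.

The model is recalled in \S\ref{se:sg}. The algorithm and the main theorem are stated in \S\ref{se:ql}, and their generalizations in \S\ref{se:ext}. Some final remarks are made in \S\ref{se:con}. Appendices~\ref{ap:A} and~\ref{ap:B} contain the entire proof of the main theorem, and Appendix~\ref{ap:C} treats better replies.

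\section{Stochastic Dynamic Games}
\label{se:sg}

\subsection{Discounted Stochastic Dynamic Games}

We keep the notation of \cite{AY}. There are $N$ DMs and a finite state set $\mathbb{X}$. DM$^i$ has a finite decision set $\mathbb{U}^i$, a cost function $c^i$, and a discount factor $\beta^i\in(0,1)$. When the joint decision $u_t=(u_t^1,\dots,u_t^N)$ is made at the state $x_t$, DM$^i$ pays $c^i(x_t,u_t)$ and $x_{t+1}$ is drawn from $P[\,\cdot\,|x_t,u_t]$.

Let $\Delta^i$ be the set of stationary randomized policies of DM$^i$, let $\Pi^i$ be the subset of deterministic ones, and let $\Pi:=\times_i\Pi^i$. The superscript $-i$ refers to all DMs but DM$^i$. The cost of a joint policy $\pi$ to DM$^i$ from the initial state $x$ is
$$J_x^i(\pi):=E_x\Big[\sum_{t\geq0}(\beta^i)^tc^i(x_t,u_t)\Big].$$
A \textit{best reply} to $\pi^{-i}$ minimizes $J_x^i(\cdot,\pi^{-i})$ over $\Delta^i$ for every $x$. We write $\Pi^i_{\pi^{-i}}$ for the set of deterministic best replies. The set of deterministic equilibria is
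$$\Pi_{\rm eq}:=\{\pi\in\Pi:\pi^i\in\Pi^i_{\pi^{-i}}\mbox{ for all }i\}.$$

The optimal Q-factors $Q^i_{\pi^{-i}}$ are the fixed point of the mapping
\begin{align}
F^i_{\pi^{-i}}(Q)(x,u^i):={}&E_{u^{-i}\sim\pi^{-i}(x)}\Big[c^i(x,u)\nonumber\\
&+\beta^i\sum_{x'}P[x'|x,u]\min_vQ(x',v)\Big] \label{eq:F}
\end{align}
which is a $\beta^i$-contraction in the maximum norm $|\cdot|_\infty$. Call $Q(x,u^i)-\min_vQ(x,v)$ the \textit{gap} of $Q$ at $(x,u^i)$. By dynamic programming, a policy $\sigma\in\Pi^i$ lies in $\Pi^i_{\pi^{-i}}$ if and only if $Q^i_{\pi^{-i}}$ has zero gap at $(x,\sigma(x))$ for every $x$.

\subsection{Weakly Acyclic Games}

Given $\pi\in\Pi$, a best reply $\sigma\in\Pi^i_{\pi^{-i}}$ is \textit{strict} if $J^i_x(\sigma,\pi^{-i})<J^i_x(\pi)$ for some $x$, that is, if $\pi^i\notin\Pi^i_{\pi^{-i}}$. A \textit{strict best reply path} is a sequence in $\Pi$ in which, at each step, one DM switches to a strict best reply.

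\begin{definition}
A game is \textit{weakly acyclic} under strict best replies if $\Pi_{\rm eq}$ can be reached from every $\pi\in\Pi$ along such a path.
\end{definition}

In such a game, we let $d(\pi)$ denote the least number of steps needed. Thus $d(\pi)=0$ exactly when $\pi\in\Pi_{\rm eq}$.

\section{Q-Learning in Stochastic Dynamic Games}
\label{se:ql}

The $k$-th exploration phase consists of the times $t_k\leq t<t_{k+1}$, where $t_0=0$ and $t_{k+1}=t_k+T_k$ for given positive integers $T_k$. The parameters of DM$^i$ are an experimentation probability $\rho^i\in(0,1)$, an inertia $\lambda^i\in(0,1)$, a tolerance $\delta^i>0$, a compact set $\mathbb{Q}^i\subset\mathbb{R}^{\mathbb{X}\times\mathbb{U}^i}$, and step sizes with
$$\alpha_n^i\in[0,1],\qquad\sum_n\alpha^i_n=\infty,\qquad\sum_n(\alpha^i_n)^2<\infty.$$
For $\pi^i\in\Pi^i$, let $\bar\pi^i$ be the policy that follows $\pi^i$ with probability (w.p.) $1-\rho^i$ and otherwise decides uniformly at random.

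\begin{algorithm}[for DM$^i$, from \cite{AY}]
\label{al:1}
Choose any $\pi_0^i\in\Pi^i$. In each phase $k\geq0$, do the following.
\begin{enumerate}
\item Set the Q-factors to any element of $\mathbb{Q}^i$. The choice may depend on the past.
\item At each time $t$ of the phase, draw $u_t^i$ from $\bar\pi_k^i(x_t)$ and update the single entry
\begin{align}
&Q^i_{t+1}(x_t,u^i_t)=(1-\alpha^i_n)Q^i_t(x_t,u^i_t)\nonumber\\
&\qquad+\alpha^i_n\big[c^i(x_t,u_t)+\beta^i\min_vQ^i_t(x_{t+1},v)\big] \label{eq:Q}
\end{align}
where $n$ counts the visits to $(x_t,u_t^i)$ so far in this phase.
\item Let $\Pi^i_{k+1}$ consist of those $\sigma\in\Pi^i$ for which the final Q-factors of the phase have gap at most $\delta^i$ at $(x,\sigma(x))$ for every $x$.
\item If $\pi^i_k\in\Pi^i_{k+1}$, put $\pi^i_{k+1}=\pi^i_k$. If not, put $\pi^i_{k+1}=\pi^i_k$ w.p. $\lambda^i$, and w.p. $1-\lambda^i$ draw $\pi^i_{k+1}$ uniformly from $\Pi^i_{k+1}$.
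\end{enumerate}
\end{algorithm}

All draws use fresh randomness, independent across the DMs.

\begin{assumption}
\label{as:1}
For any states $x,x'$, some finite sequence of joint decisions leads from $x$ to $x'$ with positive probability.
\end{assumption}

Let $\bar\delta$ be the smallest nonzero value of $|Q^i_{\pi^{-i}}(x,v)-Q^i_{\pi^{-i}}(x,v')|$ over all $i,x,v,v'$ and $\pi\in\Pi$, with $\min\emptyset:=\infty$.

\begin{assumption}
\label{as:2}
For all $i$ and $\pi\in\Pi$, we have $0<\delta^i<\bar\delta$ and
\begin{equation}
\big|Q^i_{\bar\pi^{-i}}-Q^i_{\pi^{-i}}\big|_\infty<\eta^i:=\tfrac12\min\{\delta^i,\bar\delta-\delta^i\}. \label{eq:rho}
\end{equation}
\end{assumption}

In \cite{AY}, one assumes $\rho^i<\bar\rho$ for all $i$, where $\bar\rho$ is defined as a threshold that guarantees (\ref{eq:rho}).\footnote{As defined in Appendix~B of \cite{AY}, $\bar\rho$ depends on the tolerances as well as on the game. This is unavoidable. Take one state, $\mathbb{U}^1=\mathbb{U}^2=\{1,2\}$, $c^1=I_{\{u=(2,1)\}}$, and $c^2=I_{\{u^2=2\}}$, so that $\bar\delta=1$. Let both DMs experiment w.p. $\rho$. At the non-equilibrium $(2,1)$, the gap learnt by DM$^1$ tends to $1-\rho/2$. If $\delta^1>1-\rho/2$ and $T_k$ grows fast enough, policies started there never move, with positive probability.} Such a threshold exists. Indeed, with $Q=Q^i_{\pi^{-i}}$, the contraction property bounds the left side of (\ref{eq:rho}) by $|F^i_{\bar\pi^{-i}}(Q)-Q|_\infty/(1-\beta^i)$, which is continuous in $(\rho^1,\dots,\rho^N)$ and vanishes at the origin.

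\begin{theorem}[Theorem 1 of \cite{AY}]
\label{th:1}
Let all DMs follow Algorithm~\ref{al:1} in a game that is weakly acyclic under strict best replies. Under Assumptions~\ref{as:1} and~\ref{as:2}, the following hold.
\begin{enumerate}
\item[(i)] Each $\epsilon>0$ admits finite $\tilde T$ and $\tilde k$ such that, whenever $\min_\ell T_\ell\geq\tilde T$,
$$P[\pi_k\in\Pi_{\rm eq}]\geq1-\epsilon\quad\mbox{for all }k\geq\tilde k.$$
\item[(ii)] $P[\pi_k\in\Pi_{\rm eq}]\to1$ whenever $T_k\to\infty$.
\item[(iii)] There are finite integers $\tilde T_0,\tilde T_1,\dots$ such that, whenever $T_k\geq\tilde T_k$ for all $k$, the sequence $\pi_k$ converges to an element of $\Pi_{\rm eq}$ w.p. $1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:B}.
\end{IEEEproof}

The idea behind (\ref{eq:main}) is as follows. Away from equilibrium, a phase that reveals the best replies lowers $d$ by one with probability at least some $p>0$. Other outcomes may raise $d$ considerably, so $d$ need not decrease on average. However, the favorable outcome multiplies $(p/2)^d$ by $2/p$. Hence this positive quantity at least doubles on average, whatever the other outcomes are. It is therefore enough to look at the first step of a best reply path.

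\section{Generalizations}
\label{se:ext}

\subsection{Strict Better Replies}

A policy $\sigma\in\Pi^i$ is a \textit{strict better reply} at $\pi\in\Pi$ if $J^i_x(\sigma,\pi^{-i})\leq J^i_x(\pi)$ for all $x$, with strict inequality for some $x$. Paths, weak acyclicity, and $d$ are defined as before with these replies. Let $Q^i_{(\sigma,\pi^{-i})}$ be the fixed point of (\ref{eq:F}) with $Q(x',\sigma(x'))$ in place of the minimum, so that $Q^i_{(\sigma,\pi^{-i})}(x,\sigma(x))=J^i_x(\sigma,\pi^{-i})$.

\begin{algorithm}[for DM$^i$, from \cite{AY}]
\label{al:2}
Choose any $\pi_0^i\in\Pi^i$. In each phase $k\geq0$, do the following.
\begin{enumerate}
\item Pick $\hat\pi^i_k\in\Pi^i\setminus\{\pi^i_k\}$, arbitrarily if $k=0$ and uniformly at random if $k\geq1$.
\item Play $\bar\pi^i_k$. For both $\sigma=\pi^i_k$ and $\sigma=\hat\pi^i_k$, run (\ref{eq:Q}) from any element of $\mathbb{Q}^i$, taking $v=\sigma(x_{t+1})$ instead of minimizing. Call the results $Q^i$ and $\hat Q^i$, respectively.\footnote{Each recursion uses its own iterate on the right side, as in Remark~2 and Lemma~5 of \cite{AY}. The listing of Algorithm~2 in the arXiv version omits a hat at this place.}
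\item Put $D(x):=\hat Q^i(x,\hat\pi^i_k(x))-Q^i(x,\pi^i_k(x))$. If $\max_xD(x)\leq\delta^i$ and $\min_xD(x)\leq-\delta^i$, put $\pi^i_{k+1}=\hat\pi^i_k$ w.p. $1-\lambda^i$. In all other cases, put $\pi^i_{k+1}=\pi^i_k$.
\end{enumerate}
\end{algorithm}

Let $\check\delta$ be the smallest nonzero value of $|J^i_x(\sigma,\pi^{-i})-J^i_x(\pi)|$ over all $i$, $x$, $\sigma\in\Pi^i$, and $\pi\in\Pi$.

\begin{assumption}
\label{as:3}
For all $i$, $\sigma\in\Pi^i$, and $\pi\in\Pi$, we have $0<\delta^i<\check\delta$ and
$$\big|Q^i_{(\sigma,\bar\pi^{-i})}-Q^i_{(\sigma,\pi^{-i})}\big|_\infty<\check\eta^i:=\tfrac12\min\{\delta^i,\check\delta-\delta^i\}.$$
\end{assumption}

This inequality defines the threshold $\check\rho$ of \cite{AY}. Like (\ref{eq:rho}), it holds for all small experimentation probabilities.

\begin{theorem}[Theorem 2 of \cite{AY}]
\label{th:2}
Let all DMs follow Algorithm~\ref{al:2} in a game that is weakly acyclic under strict better replies. Under Assumptions~\ref{as:1} and~\ref{as:3}, statements (i)--(iii) of Theorem~\ref{th:1} hold.
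\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:C}.
\end{IEEEproof}

\subsection{Multi-DM Strict Best or Better Replies}

One may also let several DMs switch in a single step of a path, each to a strict best (better) reply at the current joint policy \cite{AY}. The proofs below never use that only one DM switches. They apply unchanged to the resulting larger classes of games, with $d$ measured along these paths.

\section{Concluding Remarks}
\label{se:con}

We have derived the convergence results of \cite{AY} from two one-step inequalities, one for each time scale. Learning enters the policy analysis only through the failure bound $e(T)$, and the reply graph only through $d$. The proof shows that $\sum_ke(T_k)<\infty$ suffices for almost sure convergence. Like the original proof, it gives no rate for $e(T)$, but any such rate can be inserted directly into (\ref{eq:main}); see \cite{Gao} for finite-sample results.

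\appendices

\section{Uniform Convergence of the Q-Factors\\ within an Exploration Phase}
\label{ap:A}

For $\pi\in\Pi$ and $x\in\mathbb{X}$, let $P_{\pi,x}$ be the law of one endless phase, in which $x_0=x$ and the DMs play $\bar\pi$ forever. The states and decisions in such a phase do not depend on the Q-factors. We may therefore run (\ref{eq:Q}) from all initial conditions along the same sample path.

\begin{lemma}
\label{lm:1}
Under Assumption~\ref{as:1}, for each $i$,
$$\sup_{Q^i_0\in\mathbb{Q}^i}\big|Q^i_t-Q^i_{\bar\pi^{-i}}\big|_\infty\to0,\qquad P_{\pi,x}\mbox{-almost surely}.$$
\end{lemma}

\begin{IEEEproof}
Write $Q_t:=Q_t^i$, $\bar Q:=Q^i_{\bar\pi^{-i}}$, $\beta:=\beta^i$, $z_t:=(x_t,u^i_t)$, and
$$H_t(Q):=c^i(x_t,u_t)+\beta\min_vQ(x_{t+1},v).$$
Let $a_t(z)$ be the step size applied to the entry $z$ at time $t$, which is zero unless $z=z_t$. Then (\ref{eq:Q}) reads
$$Q_{t+1}(z)=(1-a_t(z))Q_t(z)+a_t(z)H_t(Q_t).$$
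Every joint decision has positive probability under $\bar\pi$, so the finite Markov chain $(x_t,u_t)$ is irreducible by Assumption~\ref{as:1}. Hence $\sum_ta_t(z)=\infty$ for all $z$, w.p. $1$.

Let $\mathcal{F}_t$ be generated by $(x_s,u_s)_{s<t}$ and $z_t$. The step sizes $a_t(z)$ are $\mathcal{F}_t$-measurable. The variables $\xi_t:=H_t(\bar Q)-\bar Q(z_t)$ are $\mathcal{F}_{t+1}$-measurable and bounded by a constant $B$, and the fixed point equation for $\bar Q$ says that $E[\xi_t|\mathcal{F}_t]=0$. Thus $\sum_{s<t}a_s(z)\xi_s$ is a martingale with second moments at most $B^2\sum_n(\alpha^i_n)^2$, and it converges w.p. $1$. Its tails
$$R_t(z):=\sum_{s\geq t}a_s(z)\xi_s$$
tend to zero and \textit{do not depend on $Q_0$}. Fix a sample path on which $R_t\to0$ and $\sum_ta_t(z)=\infty$ for all $z$.

Put $Y_t:=Q_t-\bar Q+R_t$. Since $R_{t+1}(z)=R_t(z)-a_t(z)\xi_t$,
\begin{align*}
Y_{t+1}(z)={}&(1-a_t(z))Y_t(z)\\
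&+a_t(z)\big[H_t(Q_t)-H_t(\bar Q)+R_t(z)\big].
\end{align*}
Here $|H_t(Q_t)-H_t(\bar Q)|\leq\beta|Y_t-R_t|_\infty$. Therefore $y_t(z):=\sup_{Q_0\in\mathbb{Q}^i}|Y_t(z)|$ satisfies
\begin{align}
y_{t+1}(z)\leq{}&(1-a_t(z))y_t(z)\nonumber\\
&+a_t(z)\big[\beta|y_t|_\infty+2|R_t|_\infty\big]. \label{eq:y}
\end{align}
By induction, $|y_t|_\infty\leq\max\{|y_0|_\infty,\,2\sup_s|R_s|_\infty/(1-\beta)\}$, so $m:=\limsup_t|y_t|_\infty$ is finite. Take any $b>\beta m$. For all large $t$, the bracket in (\ref{eq:y}) is at most $b$, and so
$$y_{t+1}(z)-b\leq(1-a_t(z))(y_t(z)-b).$$
As $\sum_ta_t(z)=\infty$, this gives $\limsup_ty_t(z)\leq b$ for each $z$. Hence $m\leq\beta m$, that is, $m=0$. Since $R_t\to0$, the lemma follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:1}}
\label{ap:B}

Call $T$ steps of play under $\bar\pi$ \textit{accurate} if, for every $i$ and every initial condition in $\mathbb{Q}^i$, running (\ref{eq:Q}) along them ends at distance less than $\eta^i$ from $Q^i_{\pi^{-i}}$. Let
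$$e(T):=\max_{\pi\in\Pi,\,x\in\mathbb{X}}P_{\pi,x}[\mbox{the first $T$ steps are not accurate}].$$
Lemma~\ref{lm:1} and the strict inequality (\ref{eq:rho}) give $e(T)\to0$.

Let $E_k$ be the event that the play in phase $k$ is accurate. Given the past, this play is distributed as the first $T_k$ steps under $P_{\pi_k,x_{t_k}}$. Hence $P[E_k^c]\leq e(T_k)$. Note that $E_k$ belongs to the $\sigma$-field $\mathcal{G}_k$ generated by $\pi_k$ and the states and decisions of phase $k$, including the final state $x_{t_{k+1}}$. Put
$$p:=\prod_i\min\Big\{\lambda^i,\frac{1-\lambda^i}{|\Pi^i|}\Big\}.$$

\begin{lemma}
\label{lm:2}
On $E_k$, the following hold.
\begin{enumerate}
\item[(a)] If $d(\pi_k)=0$, then $\pi_{k+1}=\pi_k$.
\item[(b)] If $d(\pi_k)>0$, then $P[d(\pi_{k+1})=d(\pi_k)-1\,|\,\mathcal{G}_k]\geq p$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Each gap of $Q^i_{\pi_k^{-i}}$ is either $0$ or at least $\bar\delta$. On $E_k$, the learnt gap differs from it by less than $2\eta^i=\min\{\delta^i,\bar\delta-\delta^i\}$. The learnt gap is thus below $\delta^i$ in the first case and above $\delta^i$ in the second. Hence $\Pi^i_{k+1}=\Pi^i_{\pi_k^{-i}}$ for all $i$, which gives (a).

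For (b), let $\pi'$ follow $\pi_k$ on a shortest path to $\Pi_{\rm eq}$. A DM whose policy is the same in $\pi'$ and $\pi_k$ keeps it w.p. at least $\lambda^i$. A DM whose policy in $\pi'$ is a strict best reply selects it w.p. at least $(1-\lambda^i)/|\Pi^i|$. The draws are independent, so $\pi_{k+1}=\pi'$ w.p. at least $p$.
\end{IEEEproof}

Now let $\theta:=p/2$ and $\kappa:=\min_{\pi\in\Pi}\theta^{d(\pi)}\in(0,1]$, and define
$$V(\pi):=1-\theta^{d(\pi)},\qquad v_k:=E[V(\pi_k)].$$
The function $V$ vanishes on $\Pi_{\rm eq}$ and lies in $[1/2,1]$ elsewhere, so
\begin{equation}
P[\pi_k\notin\Pi_{\rm eq}]\leq2v_k. \label{eq:2v}
\end{equation}
On $E_k$, if $d(\pi_k)>0$, then (b) gives
\begin{align*}
E[V(\pi_{k+1})|\mathcal{G}_k]&\leq1-p\,\theta^{d(\pi_k)-1}\\
&=V(\pi_k)-\theta^{d(\pi_k)}\leq(1-\kappa)V(\pi_k).
\end{align*}
If instead $d(\pi_k)=0$, the first and last expressions are both zero by (a). Outside $E_k$, we use $V\leq1$. Taking expectations yields (\ref{eq:main}), namely
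$$v_{k+1}\leq(1-\kappa)v_k+e(T_k).$$

\subsection{Proof of part (i)}

Choose $\tilde T$ so that $e(T)\leq\kappa\epsilon/4$ for all $T\geq\tilde T$, and $\tilde k$ so that $(1-\kappa)^{\tilde k}\leq\epsilon/4$. Iterating (\ref{eq:main}) gives $v_k\leq(1-\kappa)^k+\epsilon/4\leq\epsilon/2$ for $k\geq\tilde k$. Now apply (\ref{eq:2v}).

\subsection{Proof of part (ii)}

Here $e(T_k)\to0$, so (\ref{eq:main}) gives $\limsup_kv_k\leq(1-\kappa)\limsup_kv_k$. Hence $v_k\to0$, and (\ref{eq:2v}) applies again.

\subsection{Proof of part (iii)}

Choose $\tilde T_k$ so that $e(T)\leq2^{-k}$ for all $T\geq\tilde T_k$. Summing (\ref{eq:main}) in the form $\kappa v_k\leq v_k-v_{k+1}+e(T_k)$ gives $\sum_kv_k\leq3/\kappa$. By (\ref{eq:2v}) and the Borel--Cantelli lemma, w.p. $1$, both $\pi_k\in\Pi_{\rm eq}$ and $E_k$ hold for all large $k$. By (a), $\pi_k$ is constant from then on. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:2}}
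\label{ap:C}

For any $\sigma\in\Pi^i$, the proof of Lemma~\ref{lm:1} applies verbatim with
$$H_t(Q):=c^i(x_t,u_t)+\beta^iQ(x_{t+1},\sigma(x_{t+1}))$$
and $\bar Q:=Q^i_{(\sigma,\bar\pi^{-i})}$. Call the play accurate if, for every $i$, \textit{every} $\sigma\in\Pi^i$, and every initial condition in $\mathbb{Q}^i$, this recursion ends at distance less than $\check\eta^i$ from $Q^i_{(\sigma,\pi^{-i})}$. Define $e(T)$ and $E_k$ accordingly. By Assumption~\ref{as:3}, $e(T)\to0$. As before, $P[E_k^c]\leq e(T_k)$ and $E_k\in\mathcal{G}_k$. We check Lemma~\ref{lm:2} for $k\geq1$.

The difference $J^i_x(\hat\pi^i_k,\pi_k^{-i})-J^i_x(\pi_k)$ is at most $-\check\delta$, zero, or at least $\check\delta$. On $E_k$, $D(x)$ differs from it by less than $2\check\eta^i$, so that, respectively, $D(x)<-\delta^i$, $|D(x)|<\delta^i$, or $D(x)>\delta^i$. The test in Algorithm~\ref{al:2} is thus passed exactly when $\hat\pi^i_k$ is a strict better reply at $\pi_k$. An equilibrium admits no such reply, which gives (a).

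The policies $\hat\pi^i_k$ do not affect the play in phase $k$. Given $\mathcal{G}_k$, they are therefore still independent and uniform. On $E_k$, each DM then adopts any prescribed strict better reply w.p. at least $(1-\lambda^i)/|\Pi^i|$, and keeps its policy w.p. at least $\lambda^i$, independently of the others. This gives (b).

Hence (\ref{eq:main}) holds for $k\geq1$, and (i)--(iii) follow as in Appendix~\ref{ap:B}, starting from $v_1\leq1$. \hfill$\blacksquare$

\end{document}
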